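# The Price and the Lifetime of Reward Privacy for Fully Decentralized Agents in Known Mean-Field Social Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private decentralized multi-agent reinforcement learning usually protects what agents say. Agents also act, and the state that they drive is public. We study $N$ agents with private personalized rewards in a finite Markov decision process whose kernel is a known, positive, $C^2$, nonconstant function of the action histogram. Each agent knows its own reward, and individual actions are unobserved. The adversary sees all messages and states and colludes with all but $h\le N/2$ agents. We require $\rho$-zero-concentrated differential privacy with $\rho\le1$, and take $N$ large and the horizon $T\ge\sqrt N$. For $T\le cN^2\rho$, the minimax average regret over all interactive protocols is $\Theta(\min\{(N\rho)^{-1/2},T^{-1/3}\})$. For $T\ge CN^2\rho$, an additional regret of order $\min\{1,1/(h\rho)\}$ is necessary, and it is sufficient up to a squared logarithm. If only training is observed, the optimal policy loss against $N-1$ colluders is $\Theta(\min\{1,\,1/(N\sqrt\rho)+1/\sqrt{N\rho+T}\})$. After $N^2\rho$ training steps, agents that send no messages therefore match a trusted center. All constants depend on the kernel.**

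***Index Terms*—Multi-agent Reinforcement Learning, Differential Privacy, Mean-Field Systems, Minimax Regret**

## I. Introduction

In fully decentralized multi-agent reinforcement learning (MARL), a team maximizes the average of rewards that are known only locally. The usual solution exchanges value estimates over a network [2], [3], and these estimates expose the rewards. Qiao et al. [1] proposed adding Laplace noise to them. Their motivating example is a social system in which citizens choose their own savings, receive personalized rewards, and jointly drive a public monetary state. They ask whether such a group can cooperate while hiding its members' preferences from eavesdroppers and malicious nodes.

The guarantee in [1] covers one round of messages, with a privacy parameter that grows geometrically in time. It does not cover the state trajectory, which matters in two opposite ways. The trajectory leaks, because an agent that follows its preferences biases the transitions. It also aggregates, because one transition carries information of constant order about the population and only of order $1/N^2$ about one member.

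We quantify both effects for every known, positive, $C^2$, nonconstant mean-field kernel. We assume that agents know their own rewards, that individual actions are hidden, that $N$ is large, and that $\rho\le1$. There are three contributions.

1) We determine the minimax average regret against the best joint policy, for $T\ge\sqrt N$ and $h\le N/2$ honest agents. The table omits a constant-factor window around $N^2\rho$.

| Horizon | Minimax average regret | Attained by |
|---|---|---|
| $T\le(N\rho)^{3/2}$ | $(N\rho)^{-1/2}$ | noisy messages |
| $(N\rho)^{3/2}\le T\le cN^2\rho$ | $T^{-1/3}$ | actions alone |
| $T\ge CN^2\rho$ | $T^{-1/3}+\min\{1,\frac1{h\rho}\}$, up to $\log^2(2+h\rho)$ in the last term | actions alone, with a fraction of random policies |

Thus the privacy supplied by the environment has a lifetime of order $N^2\rho$. Against $N-1$ colluders, the regret falls to order $(N^2\rho)^{-1/3}$ and then returns to a constant. Secure channels or a trusted center cannot prevent this.

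2) We determine the optimal policy loss when only training is observed. An algorithm without messages or shared secrets reaches the trusted-center rate $1/(N\sqrt\rho)$ in $N^2\rho$ steps, even against $N-1$ colluders.

3) We prove an information bound for protocols that interleave messages and actions arbitrarily. Lower bounds for local privacy rely on the agents being independent given the transcript, and a shared environment destroys that independence.

*Notation:* $\Delta$ is the simplex over the action set $\mathcal A$, with vertices $e_a$. For a random variable, $\|Y\|_2=(\mathbb EY^2)^{1/2}$. The positive constants $c,C$ depend only on the kernel, including its state and action sets, and may change between occurrences. The symbol $\asymp$ hides such constants.

## II. Related Works

### A. Networked MARL

Consensus methods for teams with local rewards include $QD$-learning [2] and networked actor-critic algorithms [3]. Private multi-agent methods perturb values [1], learned messages [4], gradients [5], or communicated states [6]. Wu et al. [7] study communication through the transitions of a Markov decision process, without privacy. To our knowledge, no minimax rate was known for a team whose messages and state trajectory must be private together.

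### B. Differential Privacy

If agents interact only through public messages, averaging has error of order $(N\rho)^{-1/2}$, even with interaction [8], [9]. Correlated noise recovers central accuracy but needs a secure setup [10]. In the hybrid model [11], each user is either local or central. Here every agent may use two channels adaptively.

Pai et al. [12] observed that public signals in large repeated games are naturally private, and wireless channel noise has been used in the same way [13]. Hiding an agent's data from all other agents is joint differential privacy [14]. It was studied for aggregative games with a trusted mediator in [15].

Our algorithm combines known tools: private dual decomposition [16], multilevel debiasing [17], random Fourier features [18], and the privacy blanket [19]. Rényi bounds like our Lemma 3 appear in [20]. Our Lemma 4 is in the spirit of the van Trees inequality [21]. The two lower-bound arguments and the resulting minimax rates are the new part.

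## III. Preliminaries

### A. Networked Mean-Field Markov Decision Process

**Definition 1.** *There are finite sets $\mathcal S$ and $\mathcal A$. Agent $i$ has a private reward $r_i:\mathcal S\times\mathcal A\to[0,1]$. At step $t=0,\dots,T-1$ it sees $s_t$ and chooses $a_t^i$. The histogram, the next state and the team reward are*
$$\mu_t=\frac1N\sum_ie_{a^i_t},\qquad s_{t+1}\sim p(\cdot|s_t,\mu_t),\qquad \bar r_t=\frac1N\sum_ir_i(s_t,a^i_t).$$

Before and after each step, agents may exchange any finite number of messages over a connected graph. All messages are overheard, so we treat them as broadcasts. The *public record* $Z$ consists of all states, messages and public coins. A *protocol* makes each agent's messages and actions functions of its reward, its independent private coins, and the record so far. It is *silent* if it sends no message.

Let $V_T^*(r)$ be the largest expected total team reward of a central controller that knows all rewards. The *regret* of a protocol is
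$$\sup_r\frac1T\Big(V_T^*(r)-\mathbb E\sum_{t<T}\bar r_t\Big).$$

In the *training problem*, rewards collected during the $T$ steps are ignored. At the end, each agent privately selects $\pi_i:\mathcal S\to\mathcal A$. The *loss* is $\sup_r(g^*-\mathbb Eg(\pi))$, where $g$ is the long-run average team reward and $g^*$ is its maximum over all joint policies.

### B. Differential Privacy

**Definition 2.** *For a set $H$ of honest agents, the adversary's view is $Z$ together with the coins of all agents outside $H$. A protocol is $(\rho,h)$-private if, whenever $|H|=h$ and $r,r'$ differ only in the reward of one member of $H$, the two laws of the view have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$.*

This is zero-concentrated differential privacy (zCDP) for an entire reward function over the entire run. The case $h=1$ is the strongest. We use the following facts from [22].

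- zCDP is preserved by post-processing and by mixing over inputs. Its parameters add under adaptive composition.
- Changing $k$ agents costs $k^2\rho$.
- Adding $\mathcal N(0,v)$ to a value in $[0,1]$ costs $1/(2v)$.
- A likelihood ratio in $[e^{-w},e^w]$ costs $w^2/2$.

Also, $\rho$-zCDP gives $\mathrm{KL}\le\rho$ and $\chi^2\le e^{2\rho}-1$. By Pinsker's inequality,
$$\text{any test between two laws with }\mathrm{KL}\le1\text{ has average error at least }1/7.\tag{1}$$

## IV. Private Price Learning

The following assumptions hold throughout.

**Assumption IV.1.** *Each $p(s'|s,\cdot)$ is positive on $\Delta$ and is the restriction of a $C^2$ function on $\mathbb R^{\mathcal A}$. At least one of them is nonconstant on $\Delta$.*

**Assumption IV.2.** *The kernel is public, agent $i$ knows $r_i$, $0<\rho\le1$, and $N\ge C$.*

We may take the extensions to have bounded derivatives. We record three consequences.

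First, all transition probabilities are at least some $p_{\min}>0$. Changing one agent's action multiplies each of them by a factor in $[e^{-w},e^w]$, where $w=C/N$.

Second, the standard theory for positive kernels applies [23, Ch. 8]. A deterministic stationary joint policy attains $g^*$, and the optimality equation has a solution of span at most $C$. The $T$-step value of a stationary policy is within $C$ of $T$ times its gain, and $|V_T^*-Tg^*|\le C$. A deterministic stationary policy with histograms $\boldsymbol\mu=(\mu_s)$ and team rewards $R=(R_s)$ has gain
$$\Gamma(\boldsymbol\mu,R)=\sum_sd_{\boldsymbol\mu}(s)R_s,$$
where $d_{\boldsymbol\mu}$ is the stationary distribution. That distribution is a smooth function of a positive transition matrix, so $\Gamma$ has bounded first and second derivatives.

Third, there are states $s^\circ,s^\bullet$, an interior point $\mu^\circ\in\Delta$, and two actions, named $0$ and $1$, such that $f=p(s^\bullet|s^\circ,\cdot)$ satisfies
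$$\kappa:=\langle\nabla f(\mu^\circ),e_1-e_0\rangle>0.$$
Put $\mu^q=\mu^\circ+\eta q(e_1-e_0)$ for $q\in[0,1]$. We fix $0<\eta\le\mu^\circ(0)/2$ so small that $\phi(q)=f(\mu^q)$ has positive derivative on $[0,1]$.

The algorithm has a parameter $1\le n\le N^2$ and learns about other agents only through *calls*. In a call, agent $i$ holds $q_i\in[0,1]$, determined by $r_i$ and the record. The public answer $o$ has a conditional law, given the past, that depends only on $(q_i)$. It must satisfy
$$\Big|\mathbb Eo-\frac1N\sum_iq_i\Big|\le\frac C{\sqrt n},\qquad\mathbb Eo^2\le C.\tag{2}$$

In a *spoken call*, each agent broadcasts $q_i+\mathcal N(0,N)$, and $o$ is the average. This satisfies (2), takes no step, and has privacy cost $1/(2N)$. Calls can also be made through the environment.

**Lemma 1 (Silent calls).** *There is a silent call satisfying (2). Any $O(n)$ such calls finish within $O(n)$ steps, except with probability $O(n^{-1/2})$.*

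The proof is in Section VII. For a price vector $y$ and a histogram $\mu$, define
$$W_s(y)=\frac1N\sum_i\max_a\,(r_i(s,a)-y_a),$$
$$U_s(\mu)=\max\Big\{\frac1N\sum_i\langle\nu_i,r_i(s,\cdot)\rangle:\ \nu_i\in\Delta,\ \frac1N\sum_i\nu_i=\mu\Big\}.$$
Linear programming duality gives
$$U_s(\mu)=\min_{y\in[0,1]^{\mathcal A}}\{W_s(y)+\langle y,\mu\rangle\}.\tag{3}$$
To see that the cube suffices, shift $y$ so that its least entry is $0$. Lowering entries above $1$ to $1$ then leaves $W_s$ unchanged and does not increase $\langle y,\mu\rangle$.

**Lemma 2.** *With $n$ calls one can form a continuous $\hat W_s$ such that $\mathbb E\sup_{y\in[0,1]^{\mathcal A}}|\hat W_s(y)-W_s(y)|\le C/\sqrt n$.*

The proof is in Section VIII.

**Algorithm 1: Private Price Learning** (parameters $n$ and $\beta\in[0,1]$)

1. For each $s$, form $\hat W_s$, and define $\hat U_s$ by (3) with $\hat W_s$ in place of $W_s$.
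2. Choose public targets $(\hat\mu_s)$ that maximize $\sum_sd_{\boldsymbol\mu}(s)\hat U_s(\mu_s)$.
3. For each $s$, start from $y_1=0$ and repeat for $j=1,\dots,n$:
   - Agent $i$ computes $b_{ij}(s)\in\arg\max_a(r_i(s,a)-y_{j,a})$, with a fixed rule for ties.
   - Using $|\mathcal A|$ calls, obtain an estimate $o_j$ of the demand $m_j=\frac1N\sum_ie_{b_{ij}(s)}$.
   - Let $y_{j+1}$ be the projection of $y_j+n^{-1/2}(o_j-\hat\mu_s)$ onto $[-2,2]^{\mathcal A}$.
4. Agent $i$ privately draws a uniform $j$ and sets $\pi_i=b_{ij}$. With probability $\beta$, it replaces $\pi_i$ by a uniform element of $\mathcal A^{\mathcal S}$.
5. In the regret problem, agent $i$ follows $\pi_i$ for all remaining steps. In the training problem, it plays $0$ until the end and then selects $\pi_i$.

The silent version has a deadline of $Cn$ steps for lines 1–3. If the deadline is missed, all agents use the constant policy $0$.

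*Remark 1.* The randomization in line 4 is drawn once and kept. Fresh noise at every step would average out of a long trajectory.

## V. Theoretical Results

### A. Minimax Rates

Let $\mathcal R$ be the infimum of the regret over all $(\rho,h)$-private protocols, and put
$$\Phi=\min\{(N\rho)^{-1/2},\,T^{-1/3}\}.$$

**Theorem V.1 (Regret).** *Under Assumptions IV.1–IV.2, let $T\ge\sqrt N$ and $1\le h\le N/2$.*

*(a) If $T\le cN^2\rho$, then $\mathcal R\asymp\Phi$.*

*(b) If $T\ge CN^2\rho$, then*
$$c\Big(T^{-1/3}+\min\Big\{1,\frac1{h\rho}\Big\}\Big)\le\mathcal R\le C\Big(T^{-1/3}+\min\Big\{1,\frac{\log^2(2+h\rho)}{h\rho}\Big\}\Big).$$

*When $T\ge(N\rho)^{3/2}$, silent protocols attain these upper bounds.*

**Theorem V.2 (Training).** *Under Assumptions IV.1–IV.2, for every $T\ge0$, the infimum $\mathcal L$ of the loss over all $(\rho,1)$-private protocols satisfies*
$$\mathcal L\asymp\min\Big\{1,\ \frac1{N\sqrt\rho}+\frac1{\sqrt{N\rho+T}}\Big\}.$$
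*When $T\ge N\rho$, a silent protocol attains this rate. A trusted center also has loss at least $c\min\{1,1/(N\sqrt\rho)\}$, if for every $i$ the policies that it assigns to the other agents are $\rho$-zCDP in $r_i$.*

Subsections B and C prove the upper bounds. Subsections D and E prove the lower bounds.

### B. Convergence Analysis

**Theorem V.3.** *With either kind of call, Algorithm 1 satisfies $g^*-\mathbb Eg(\pi)\le C(n^{-1/2}+\beta)$ for all rewards.*

*Proof.* By Lemma 1 the deadline costs $O(n^{-1/2})$, so we analyze the algorithm without it. Write $U(\boldsymbol\mu)=(U_s(\mu_s))_s$. An optimal deterministic policy shows that $g^*\le\max_{\boldsymbol\mu}\Gamma(\boldsymbol\mu,U(\boldsymbol\mu))$. Hence (3) and Lemma 2 give
$$\mathbb E\,\Gamma(\hat{\boldsymbol\mu},U(\hat{\boldsymbol\mu}))\ge g^*-C/\sqrt n.\tag{4}$$

Fix $s$. Let $\bar m_s$ and $\bar R_s$ be the averages over $j$ of $m_j$ and of $R_j=\frac1N\sum_ir_i(s,b_{ij}(s))$. Set
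$$\epsilon_s=\max_{y\in[-2,2]^{\mathcal A}}\frac1n\sum_j\langle y-y_j,m_j-\hat\mu_s\rangle.$$
Online projected gradient ascent [24] guarantees, for every $y$ in the cube,
$$\sum_j\langle y-y_j,o_j-\hat\mu_s\rangle\le C\sqrt n+n^{-1/2}\sum_j\|o_j-\hat\mu_s\|^2.$$
By (2), both $\mathbb E\|\sum_j(o_j-m_j)\|$ and $|\mathbb E\sum_j\langle y_j,o_j-m_j\rangle|$ are at most $C\sqrt n$. Thus $\mathbb E\epsilon_s\le C/\sqrt n$.

Weak duality gives $R_j-\langle y_j,m_j-\hat\mu_s\rangle=W_s(y_j)+\langle y_j,\hat\mu_s\rangle\ge U_s(\hat\mu_s)$. Averaging over $j$ gives the first inequality below, and (3) gives the last:
$$U_s(\hat\mu_s)+2\|\bar m_s-\hat\mu_s\|_1-\epsilon_s\le\bar R_s\le U_s(\bar m_s)\le U_s(\hat\mu_s)+\|\bar m_s-\hat\mu_s\|_1.$$
So $\|\bar m_s-\hat\mu_s\|_1\le\epsilon_s$ and $\bar R_s\ge U_s(\hat\mu_s)-\epsilon_s$. Together with (4), this yields $\mathbb E\Gamma(\bar{\boldsymbol m},\bar R)\ge g^*-C/\sqrt n$.

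Given the record, the histograms and team rewards of $\pi$ form an average of $N$ independent bounded vectors. Its mean is within $C\beta$ of $(\bar{\boldsymbol m},\bar R)$. A second-order expansion of $\Gamma$ at that mean shows that line 4 loses at most $C(\beta+1/N)$ in expectation. Finally, $1/N\le n^{-1/2}$. □

### C. Privacy Analysis

Condition on everything known to the agents other than $i$, including their current actions. Whatever $r_i$ is, the law of the next state is a mixture over the action of agent $i$. Any two such mixtures have ratio in $[e^{-w},e^w]$. Therefore
$$\text{each step has privacy cost at most }w^2/2=C/N^2,\text{ even for }h=1.\tag{5}$$
A step in which agent $i$ plays a publicly known action costs nothing. Beyond $N^2\rho$ steps, we need a bound that does not grow with time.

**Lemma 3.** *Suppose $h\beta\ge C$. Given the record of lines 1–3, an execution of $\pi$ of any length has privacy cost at most $C\log^2(e/\beta)/(h\beta)$ when $h$ agents are honest.*

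*Proof.* Fix $i\in H$ and let $K=|\mathcal A|^{|\mathcal S|}\ge4$. Tell the adversary which other honest agents replaced their policies, and tell it the policies of the remaining agents in $H\setminus\{i\}$. This information does not depend on $r_i$.

Let $\mathbf c\in\mathbb N^K$ count the policies of the replacing agents together with $\pi_i$. Transitions depend only on histograms, so the execution can be simulated from this information and $\mathbf c$.

Let $q,q'$ be the laws of $\pi_i$ under two rewards. All their entries are at least $\beta/K$. By the multinomial formula, the probability of $\mathbf c$ is $\langle q,\mathbf c\rangle$ times a factor free of $q$. So the privacy loss is
$$Y=\log\frac{\langle q,\mathbf c\rangle}{\langle q',\mathbf c\rangle},\qquad|Y|\le\min\Big\{\lambda,\ \log\frac{\max\mathbf c}{\min\mathbf c}\Big\},\qquad\lambda=\log\frac K\beta>1.$$

Each entry of $\mathbf c$ exceeds by at most one a binomial variable of mean $\nu=(h-1)\beta/K\ge2$. If all these binomials are within $x\nu$ of $\nu$, where $1/\nu\le x\le1/2$, then $|Y|\le4x$. Chernoff's bound gives
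$$\mathbb P(|Y|>y)\le2Ke^{-y^2\nu/48}\qquad(0\le y\le2),$$
the range $y<4/\nu$ being trivial. Since $|Y|\le\lambda$, it follows that $\mathbb P(|Y|>y)\le2Ke^{-y^2\nu/(48\lambda^2)}$ for all $y\ge0$.

Under $q'$ we have $\mathbb EY\le0$, so this sub-Gaussian tail gives $\mathbb Ee^{\alpha Y}\le e^{C\alpha^2\lambda^2/\nu}$. Hence $D_\alpha\le C\alpha\lambda^2/\nu$ for $\alpha\ge2$. For $1<\alpha<2$, use $D_\alpha\le D_2$. □

*Proof of the upper bounds.* We round $n$ down. If a choice below gives $n<1$ or $\beta\ge1$, the claimed bound is of constant order, and always playing $0$ attains it.

For Theorem V.2, take $\beta=0$. Use spoken calls with $n=cN\rho$, or silent calls with $n=c\min\{T,N^2\rho\}$. Either choice costs at most $\rho/2$. Theorem V.3, applied to the better choice, gives the rate.

For Theorem V.1, use spoken calls with $n=cN\rho$ if $T<(N\rho)^{3/2}$. Otherwise use silent calls with $n=c\min\{T^{2/3},N^2\rho\}$. Lines 1–3 cost at most $\rho/2$ and take at most $T^{2/3}$ steps, or none in the spoken case. Since $1/T\le\Phi$, the regret is at most
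$$C\big(\Phi+1/(N\sqrt\rho)+\beta\big).$$

In case (a), take $\beta=0$. By (5), the execution costs at most $\rho/2$. Moreover, $1/(N\sqrt\rho)\le C\Phi$.

In case (b), we have $\Phi=T^{-1/3}$. Take $\beta=C\log^2(2+h\rho)/(h\rho)$ with $C$ large. By Lemma 3, the execution costs at most $\rho/2$. Moreover, $1/(N\sqrt\rho)\le1/(h\rho)$. □

*Remark 2.* These privacy arguments allow the agents outside $H$ to act arbitrarily. The accuracy bounds assume that they follow the protocol.

*Remark 3.* The silent bounds also hold if agents observe only independent reward samples in $[0,1]$ with means $r_i(s,a)$. Prepend $n$ steps of publicly drawn uniform actions. Each agent then estimates its table with expected maximum error $C/\sqrt n$, which changes all gains by at most that order. The record of this phase does not depend on the rewards, and the privacy proof covers any two estimated tables.

### D. The Limit on Combining Messages and Actions

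Consider any private protocol. Let the rewards of $k$ agents be determined by signs $x_1,\dots,x_k$, with all other rewards fixed. Put $X=\sum_ix_i$. Let $D_i$ be the number of steps in which agent $i$ does not play $0$, and let $D=\sum_{i\le k}D_i$.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $k$ be odd, and let $L$ be even with $2\le L\le k/2-1$. Suppose that $Z$ is $\rho$-zCDP in each $x_i$ and that*
$$L^2\rho\le k,\qquad L^2w^2\,\mathbb E_xD\le k\quad\text{whenever }|X|<L.$$
*Then for every guess $G(Z)\in\{\pm1\}$ there is an $x$ with $c_0L\le|X|<L$ and $\mathbb P_x(G\ne\operatorname{sign}X)\ge c_0$.*

The proof is in Section IX. We apply the lemma to the following instances.

Call $k\le\eta N$ agents *informed*, and give them the rewards
$$r_i(s,a)=\tfrac12\mathbf 1[a=0]+\tfrac14\big(1+x_i\mathbf 1[s=s^*]\big).$$
The other agents have reward zero. If $n_t$ informed agents deviate from action $0$ at step $t$, then
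$$\bar r_t=\frac{3k}{4N}-\frac{n_t}{2N}+\frac X{4N}\mathbf 1[s_t=s^*].\tag{6}$$

Let $F_+$ and $F_-$ be the largest and smallest long-run frequencies of $s^*$ when all informed agents play $0$. We can choose $s^*$ so that $F_+-F_-\ge c_1$, a positive constant. Indeed, the other agents can realize either endpoint of the segment $\{\mu^q\}$ to within $C/N$. This gives two transition matrices $P,P'$ that differ only in row $s^\circ$, and by at least $c$ there. Their stationary laws satisfy $(d-d')(I-P')=d(P-P')$. Since $d(s^\circ)\ge p_{\min}$, we get $\|d-d'\|_1\ge c$.

**Theorem V.4.** *If $T\ge\sqrt N$ and $N\Phi\ge C$, then every protocol whose public record is $\rho$-zCDP has regret at least $c\Phi$.*

*Proof.* Let $\delta$ be the regret. Take $k$ odd with $\eta N/2\le k\le\eta N$. Let $L$ be the largest even integer at most $c_2N\Phi$, for a small constant $c_2$. We may assume $\delta\le L/N$.

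Let $F=\frac1T\sum_{t<T}\mathbf 1[s_t=s^*]$ and $\sigma=\operatorname{sign}X$. Compare the protocol with the stationary policy that attains $F_\sigma$. By (6),
$$\delta\ge\frac{\mathbb E_xD}{2NT}+\frac{|X|}{4N}\Big(\mathbb E_x[\sigma(F_\sigma-F)]-\frac CT\Big).\tag{7}$$
For $|X|<L$, this gives $\mathbb E_xD\le CLT$. Therefore, if $c_2$ is small,
$$L^2w^2\mathbb E_xD\le CL^3T/N^2\le Cc_2^3N\le k,\qquad L^2\rho\le c_2^2N\le k.$$
Apply Lemma 4 to the guess that equals $1$ exactly when $F\ge(F_++F_-)/2$, and fix the resulting $x$.

Suppose $\sigma=1$; the other case is symmetric. The optimality equation for $F_+$ has a solution $v$ of bounded span. The deviators move the histogram by at most $2n_t/N$, so
$$\mathbf 1[s_t=s^*]+\sum_{s'}p(s'|s_t,\mu_t)v(s')\le F_++v(s_t)+Cn_t/N.$$
When we sum over $t$, the terms in $v$ leave a bounded remainder and a martingale with bounded increments. Hence
$$\mathbb E_x(F-F_+)_+\le C(L/N+T^{-1/2})\le CT^{-1/3}.$$
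On the event $G=-1$ we have $F_+-F\ge c_1/2$. So the parenthesis in (7) is at least $c_0c_1/2-CT^{-1/3}$. This exceeds a positive constant because $T\ge\sqrt N$ is large. Thus $\delta\ge cL/N\ge c\Phi$. □

*Proof of the lower bound in Theorem V.2.* Use the same instances, and add the coins of the uninformed agents to $Z$. Since $h=1$, the enlarged record is still private for the informed agents.

Let $F\in[F_-,F_+]$ be the stationary frequency of $s^*$ when the uninformed agents follow their selected policies and the informed agents play $0$. It is a function of $Z$. Define $G$ from $F$ as above.

Suppose that the selected policies make $n(s)$ informed agents deviate at state $s$. By (6), this costs at least $p_{\min}\max_sn(s)/(2N)$ and gains at most $C|X|\max_sn(s)/N^2$. For $|X|\le cN$ it does not help, so
$$g^*-\mathbb E_xg(\pi)\ge\frac{c_1|X|}{8N}\,\mathbb P_x(G\ne\operatorname{sign}X).\tag{8}$$

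First take $k=\lfloor\min\{cN,\rho^{-1/2}\}\rfloor\ge1$, and compare the all-plus and all-minus inputs. Their KL divergence is at most $k^2\rho\le1$. Then (1) and (8) give loss at least $c\min\{1,1/(N\sqrt\rho)\}$. This step uses only the privacy of the uninformed agents' policies, so it also applies to a trusted center.

Next take $k$ odd with $\eta N/2\le k\le\eta N$. Let $L$ be the largest even integer at most $cN\min\{1,(N\rho+T)^{-1/2}\}$. If $L\ge2$, Lemma 4 applies because $D\le kT$, and (8) gives loss at least $cL/N$. If $L<2$, the first bound already dominates this one. □

### E. The Lifetime of Privacy

**Theorem V.5.** *If $h\le N/2$ and $T\ge\max\{2,CN^2\rho\}$, then every $(\rho,h)$-private protocol has regret at least $c\min\{1,1/(h\rho)\}$. This remains true with secure channels or a trusted center, provided that the adversary sees the states and the actions of the agents outside $H$.*

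*Proof.* The coalition will use its own deviations to predict those of the honest agents, and will read the remaining bias from the transitions.

*The instance.* Draw $b_1,\dots,b_N$ independently from $\mu^\circ$, and let $r_j(s,a)=\mathbf 1[a=b_j]$. Let $\delta_j$ be the expected fraction of steps with $a^j_t\ne b_j$. The optimal team reward is $1$ at every step, so the average of the $\delta_j$ is at most the regret $\delta$. Number the agents so that $\delta_1\le\delta_2\le\cdots$. Then
$$\delta_1\le\delta,\qquad\sum_{j\le2h-1}\delta_j\le2h\delta.$$
Write $\mathbb E_0$ and $\mathbb E_1$ for conditioning on $b_1=0$ and $b_1=1$. Since $\mu^\circ$ is interior, conditioning increases these bounds by at most a constant factor.

*The coalition.* Draw fair signs $\zeta_1,\dots,\zeta_{h-1}$, independent of the run. Let $H$ contain agent $1$ and, for each $j<h$, agent $2j$ if $\zeta_j=1$ and agent $2j+1$ otherwise. Put
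$$z_t^j=e_{a_t^j}-e_{b_j},\qquad v_t=e_{a^1_t}-e_0+\sum_{j<h}\zeta_j(z_t^{2j}-z_t^{2j+1}).$$
All honest actions cancel in $\mu_t-v_t/N$. So, with $I_t=\mathbf 1[s_t=s^\circ]$, the statistic
$$Y=\frac NT\sum_{t<T}I_t\big(\mathbf 1[s_{t+1}=s^\bullet]-f(\mu_t-v_t/N)\big)$$
is a function of the view, the signs $\zeta$, and $(b_j)_{j\ne1}$. The $\chi^2$ bound holds for every value of the last two. Cauchy–Schwarz therefore gives
$$(\mathbb E_1Y-\mathbb E_0Y)^2\le(e^{2\rho}-1)\,\mathbb E_0Y^2.\tag{9}$$

*The moments.* Expanding $f$ at $\mu_t$ gives $Y=Y_1+Y_2+Y_3+Y_4$, where
$$\begin{aligned}
Y_1&=\frac NT\sum_tI_t\big(\mathbf 1[s_{t+1}=s^\bullet]-f(\mu_t)\big),\\
Y_2&=\frac1T\sum_tI_t\langle\nabla f(\mu_t),e_{a_t^1}-e_0\rangle,\\
Y_3&=\sum_{j<h}\zeta_j\,\frac1T\sum_tI_t\langle\nabla f(\mu_t),z_t^{2j}-z_t^{2j+1}\rangle,\\
|Y_4|&\le\frac C{NT}\sum_t\|v_t\|^2.
\end{aligned}$$

The term $Y_1$ is a martingale sum. Under both hypotheses it has mean zero and second moment at most $N^2/T$.

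For $Y_2$, both $\mathbb E_0|Y_2|$ and $\mathbb E_0Y_2^2$ are at most $C\delta$. Its inner product differs from $\kappa$ by at most $C(\|\mu_t-\mu^\circ\|+\mathbf 1[a^1_t\ne1])$. Under $\mathbb E_1$, the time average of this error has mean at most $C(\delta+N^{-1/2})$. Also $\mathbb E_1I_t\ge p_{\min}$ for $t\ge1$. Hence
$$\mathbb E_1Y_2\ge\kappa p_{\min}/2-C(\delta+N^{-1/2}).$$

In $Y_3$ the signs are independent of their coefficients. The coefficient of $\zeta_j$ is bounded by $C$ times the sum of the deviation fractions of agents $2j$ and $2j+1$. So under both hypotheses, $Y_3$ has mean zero and second moment at most $Ch\delta$.

For $Y_4$, let $\ell_t\le N$ count the nonzero vectors among $e_{a_t^1}-e_0,z_t^2,\dots,z_t^{2h-1}$. Averaging over the signs gives $\mathbb E_\zeta\|v_t\|^2\le C\ell_t$ and $\mathbb E_\zeta\|v_t\|^4\le C\ell_t^2\le CN\ell_t$. Thus $\mathbb E|Y_4|\le C(1+h\delta)/N$ under both hypotheses, and $\mathbb E_0Y_4^2\le C\delta$.

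If $\delta$ is below a small constant, these estimates give $\mathbb E_1Y-\mathbb E_0Y\ge\kappa p_{\min}/4$. Then (9) becomes
$$c\le\rho\,(N^2/T+h\delta).$$
For $T\ge CN^2\rho$ this forces $\delta\ge c/(h\rho)$. The proof never used how the agents coordinate. □

*Proof of the lower bounds in Theorem V.1.* In case (a) we have $N\Phi\ge N^{1/3}$, so Theorem V.4 applies. In case (b), combine Theorems V.4 and V.5. If the hypothesis $N\Phi\ge C$ fails, then $\Phi\le C/N$, and Theorem V.5 alone suffices. □

## VI. Conclusion

For known smooth positive mean-field kernels with hidden individual actions, messages improve the order of the private regret only up to horizon $(N\rho)^{3/2}$. After that, the environment is the better aggregator. Beyond order $N^2\rho$ steps, acting on private preferences has a lasting cost that depends on the number of honest agents.

We leave open the squared logarithm in Theorem V.1(b), the behavior inside the window $T\asymp N^2\rho$, and the exact long-run rate for $h>N/2$. We have not treated unknown kernels or optimized the dependence on $|\mathcal S|$ and $|\mathcal A|$.

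## VII. Proof of Lemma 1

In a *probe*, all agents play $0$ until the state is $s^\circ$. Agent $i$ then draws one action from $\mu^{q_i}$ with fresh coins. The probe succeeds if the next state is $s^\bullet$.

Let $\bar q$ be the average of the $q_i$. The histogram has mean $\mu^{\bar q}$ and variance $O(1/N)$. So repeated probes are independent, with success probability $b=\phi(\bar q)+O(1/N)$.

Let $\psi$ be a $C^2$ extension of $\phi^{-1}$ to $[0,1]$, and choose $J^*$ with $\sqrt n\le2^{J^*}<2\sqrt n$. Draw a public $J\in\{0,\dots,J^*\}$ with probabilities $\gamma_j\propto2^{-3j/2}$, and make $2^J$ probes. Let $B$ be the success frequency, and let $B',B''$ be the frequencies in the two halves. The answer is
$$o=\frac{\psi(B)}{\gamma_0}\quad(J=0),\qquad o=\frac{\psi(B)-\frac12\psi(B')-\frac12\psi(B'')}{\gamma_J}\quad(J\ge1).$$

The mean of $o$ telescopes to the expectation of $\psi$ at the frequency of $2^{J^*}$ probes. This equals $\psi(b)+O(2^{-J^*})=\bar q+O(n^{-1/2})$.

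At level $j\ge1$ the numerator is at most $C(B'-B'')^2$ in absolute value, so its second moment is $O(4^{-j})$. Therefore $\mathbb Eo^2\le C\sum_j4^{-j}2^{3j/2}\le C$.

Each wait for $s^\circ$ is dominated by a geometric variable with parameter $p_{\min}$. Given the past, the duration of a call therefore has mean $O(\mathbb E2^J)=O(1)$ and second moment $O(\mathbb E4^J)=O(n^{1/4})$. Chebyshev's inequality for the centered durations bounds the probability of an overrun by $O(n^{-3/4})$. □

## VIII. Proof of Lemma 2

Let $m=|\mathcal A|$, and in this proof index the actions by $1,\dots,m$. For $z\in[-1,1]^m$,
$$\max_az_a=1-\int_{-1}^1\prod_a\mathbf 1[t-z_a\ge0]\,dt.$$
Since $|t-z_a|<\pi$, each indicator can be replaced by a $2\pi$-periodic square wave. Its Fourier series converges boundedly almost everywhere, and its $j$-th coefficient is at most $1/(1+|j|)$ in modulus. Integration gives
$$\max_az_a=\sum_{\xi\in\mathbb Z^m}c_\xi e^{\mathrm i\langle\xi,z\rangle},\qquad|c_\xi|\le C\prod_{a=0}^m\frac1{1+|\xi_a|},\qquad\xi_0:=-\sum_{a\ge1}\xi_a.$$

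Let shell $\ell\ge0$ consist of the $\xi$ with $2^\ell\le1+\max_{0\le a\le m}|\xi_a|<2^{\ell+1}$. On this shell one factor is at most $2^{-\ell}$, and the other $m$ indices determine $\xi$. Hence
$$\sum_{\xi\in\text{shell }\ell}|c_\xi|\le C(\ell+1)^m2^{-\ell}.\tag{10}$$
In particular, $B=\sum_\xi|c_\xi|$ is finite.

Draw $\omega=(\xi,\tau)$, where $\xi$ has law $|c_\xi|/B$ and $\tau$ is uniform on $[0,2\pi]$. Set
$$\chi_\omega(r)=\cos(\langle\xi,r\rangle+\arg c_\xi+\tau),\qquad\tilde\chi_\omega(y)=\cos(\langle\xi,y\rangle+\tau).$$
For $r,y\in[0,1]^m$ we then have $\max_a(r_a-y_a)=2B\,\mathbb E_\omega[\chi_\omega(r)\tilde\chi_\omega(y)]$.

For $j=1,\dots,n$, draw a public $\omega_j$ and make a call with $q_i=(1+\chi_{\omega_j}(r_i(s,\cdot)))/2$. From the answers $o_j$, define
$$\hat W_s(y)=\frac{2B}n\sum_j(2o_j-1)\tilde\chi_{\omega_j}(y).$$
The summands are independent and identically distributed. By (2), the bias is at most $C/\sqrt n$ for every $y$.

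By symmetrization [25], it remains to show that, for independent fair signs $\varepsilon_j$,
$$\mathbb E\sup_y\Big|\sum_j\varepsilon_j(2o_j-1)\tilde\chi_{\omega_j}(y)\Big|\le C\sqrt n.$$
Condition on all $(\omega_j,o_j)$ and split the sum by shells. Let $V_\ell^2$ be the sum of $(2o_j-1)^2$ over shell $\ell$. The coefficient vector of that shell has norm at most $V_\ell$ and is $C2^\ell V_\ell$-Lipschitz in $y$. For $0<u\le1$, its range is therefore covered by $(C2^\ell/u)^m$ balls of radius $uV_\ell$.

Dudley's entropy integral [25] bounds the contribution of the shell by $CV_\ell\sqrt{\ell+1}$. By (2) and (10), $\mathbb EV_\ell^2\le Cn(\ell+1)^m2^{-\ell}$. Summing over $\ell$ proves the claim. □

## IX. Proof of Lemma 4

Constants in this section are absolute. The idea is to disconnect one agent at a time from the environment. This changes the law of the run only slightly, although disconnecting all agents at once may change it completely.

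*Step 1: the prior.* Give $X$ the law $P_L(j)\propto(L-|j|)_+^2$ on the odd integers, and let $x$ be uniform given $X$. The normalizing constant is $L(L^2-1)/3$, so
$$P_L(j)\le4/L,\qquad P_L(1)\ge3/(4L).$$
Put $\theta=X/k$ and $\theta_i=\mathbb E[x_i|x_{-i}]$. Note that $|\theta|\le1/2$. Write $a\oplus b=(a+b)/(1+ab)$.

With $j=X-x_i$, a ratio of binomial coefficients gives
$$\theta_i=\frac j{k+1}\oplus\frac{P_L(j+1)-P_L(j-1)}{P_L(j+1)+P_L(j-1)}.$$
The second argument is at most $8/(L-|X|)$ in absolute value. So $|\theta_i-\theta|\le C/(L-|X|)$, and
$$\mathbb E(\theta_i-\theta)^2\le C/L^2.\tag{11}$$

*Step 2: disconnecting agent $i$.* Let $\mathbb Q^i$ be the law of the run when the environment treats every action of agent $i$ as $0$. It differs from the true law $\mathbb P$ only in transitions at which agent $i$ deviates. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q^i)\le w^2\,\mathbb ED_i/2.$$

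Under $\mathbb Q^i$, agent $i$ and the rest of the system have independent randomness and interact only through $Z$. The rectangle property of two-party protocols shows that the likelihood of $Z$ has the form $g_i(x_i,Z)\,g_i'(x_{-i},Z)$. Define
$$u_i=\frac{g_i(1,Z)-g_i(-1,Z)}{g_i(1,Z)+g_i(-1,Z)}\in[-1,1],$$
which is a function of $Z$ alone. Bayes' rule gives $\mathbb E_{\mathbb Q^i}[x_i|x_{-i},Z]=\theta_i\oplus u_i$.

Let $\hat x_i=\mathbb E[x_i|x_{-i},Z]$ be the true posterior mean. By the chain rule and Pinsker's inequality,
$$\mathbb E(\hat x_i-\theta_i\oplus u_i)^2\le w^2\mathbb ED_i,\qquad\mathbb E(\hat x_i-\theta_i)^2\le2I(x_i;Z|x_{-i})\le2\rho.\tag{12}$$

Next, $|\theta_i\oplus u_i-\theta\oplus u_i|\le C|\theta_i-\theta|$. This follows by differentiation if $|\theta_i|\le3/4$, and it is trivial otherwise. Put $\varepsilon_i=\hat x_i-\theta\oplus u_i$ and $\varepsilon=\sum_i\varepsilon_i$. By (11), (12) and the hypothesis on $D$,
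$$\sum_i\mathbb E\varepsilon_i^2\le Ck/L^2,\qquad\|\varepsilon\|_2\le Ck/L.\tag{13}$$

We also have the identity
$$\theta\oplus u_i-\theta=(1-\theta^2)\frac{u_i}{1+\theta u_i}.\tag{14}$$
Its right side is at least $|u_i|/2$ in absolute value, and its left side equals $(\hat x_i-\theta_i)+(\theta_i-\theta)-\varepsilon_i$. Thus
$$\sum_i\mathbb Eu_i^2\le C(k\rho+k/L^2)\le Ck^2/L^2.\tag{15}$$

*Step 3: bounding the total residual.* For a function $\varphi(x,Z)$, let $\partial_i\varphi$ be half the difference between its values at $x_i=1$ and $x_i=-1$. Put $\Lambda=\sum_i(x_i-\hat x_i)$. Conditioning the $i$-th term on $(x_{-i},Z)$ gives
$$\mathbb E[\Lambda\varphi]=\sum_i\mathbb E\big[(1-\hat x_i^2)\,\partial_i\varphi\big].\tag{16}$$

Let $M=\sum_iu_i/(1+\theta u_i)$. Since $\sum_ix_i=k\theta$, identity (14) gives
$$\Lambda=-(1-\theta^2)M-\varepsilon.$$
Flipping one sign changes $\theta$ by $2/k$ and keeps it in $[-1/2,1/2]$. Therefore $|\partial_iM|\le\frac4k\sum_ju_j^2$. Applying (16) with $\varphi=M$ yields
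$$\tfrac34\|M\|_2^2\le-\mathbb E[\Lambda M]-\mathbb E[\varepsilon M]\le4\sum_j\mathbb Eu_j^2+\|\varepsilon\|_2\|M\|_2.$$
By (13) and (15), $\|M\|_2\le Ck/L$. Hence
$$\|\Lambda\|_2\le Ck/L.\tag{17}$$

*Step 4: the guess.* Take $\varphi=\operatorname{sign}X-G(Z)$. Then $\partial_i\varphi=\mathbf 1[X-x_i=0]$, and this event has probability at least $P_L(1)$.

Given any $x_{-i}$ with sum zero, the sign $x_i$ is uniform. The test $\operatorname{sign}\hat x_i$ errs with probability at least $1/7$ by (1), and each error makes $(x_i-\hat x_i)^2\ge1$. So for these $x_{-i}$,
$$\mathbb E[1-\hat x_i^2\,|\,x_{-i}]=\mathbb E[(x_i-\hat x_i)^2\,|\,x_{-i}]\ge1/7.$$
Now (16) and (17) give
$$\frac{3k}{28L}\le\mathbb E[\Lambda\varphi]\le\frac{Ck}L\,\mathbb P(G\ne\operatorname{sign}X)^{1/2}.$$

The error probability is therefore at least an absolute constant $c'$. Also, $\mathbb P(|X|<c_0L)\le8c_0$. With $c_0=c'/9$, the event that $G$ errs and $|X|\ge c_0L$ has probability at least $c_0$. Some $x$ in the support of the prior then has the required properties. □
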